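\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{Environmental Feedback Maintains Diversity Beyond May's Bound When Species Are Sufficiently Unequal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mai, Panageas, Ratcliff, Vazirani and Yunker coupled a zero-sum rock-paper-scissors game to an environment that boosts rare species, and proved that the dynamics is recurrent. We study the same feedback loop in general-sum games, where their constant of motion is lost. Our main theorem concerns games with bounded interactions and a restricted form of self-limitation. If the static game can hold only a small fraction of its species at equilibrium, then feedback of a strength independent of the number of species makes \emph{all} of them permanent. In particular, large Gaussian communities are permanent arbitrarily far beyond May's stability bound, provided that the feedback and the intrinsic fitness differences are large enough. Inequality can be essential: some games are not permanent at any feedback strength until fitness differences are added. Finally, rock-paper-scissors with a common margin between wins and losses is permanent under strong feedback exactly when this margin is positive.
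\end{abstract}

\section{Introduction}

A basic problem of theoretical biology is to explain how large numbers of interacting species coexist. May \cite{May} showed that stable equilibria are an unlikely explanation. If $n$ species have unit self-limitation and independent interactions of variance $\sigma^2/n$, an equilibrium of the whole community is unstable once $\sigma>1$. Rigorous work on random Lotka--Volterra systems, surveyed in \cite{Akjouj}, is more restrictive still: an equilibrium containing every species needs $\sigma$ to be at most of order $1/\sqrt{\log n}$ \cite{BN}. For large $\sigma$, statistical physics predicts ever deeper population crashes in an isolated community \cite{PB}. Spatial structure is one proposed remedy \cite{PAF,ASGK}.

A different mechanism is feedback between a game and its environment \cite{Weitz}. Our starting point is the model of Mai et al.\ \cite{Mai}, in which the species play rock-paper-scissors (RPS) and the payoff matrix drifts in favor of those that are rare. They proved that almost every orbit is recurrent and that no species is lost. Skoulakis et al.\ \cite{Skoulakis} extended this to rescaled zero-sum polymatrix games with an interior equilibrium. Both proofs need a constant of motion and conservation of volume, which come from the zero-sum structure; see also \cite{BP}. Zero-sum RPS, moreover, keeps all its species even without feedback. In a related model of plant--soil feedback, robust coexistence of many species is impossible \cite{Miller}. These results leave open whether the feedback loop of \cite{Mai} can sustain a large, generic community that would otherwise collapse.

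We show that it can. We keep the feedback law of \cite{Mai} unchanged and replace RPS by a general game. The species are called \emph{permanent} if, from every interior state, all frequencies eventually stay above a common positive bound. Our results are as follows.
\begin{enumerate}
\item Suppose that interactions are bounded, that perturbations concentrated on few species are self-limited, and that every boundary equilibrium of the static game contains only a small fraction of the species. Then all species are permanent once the feedback strength exceeds a constant independent of $n$. Each receives nearly a $1/n$ share on time average (Theorem \ref{thm:main}).
\item For \emph{every} $\sigma$, this applies with high probability to Gaussian communities whose intrinsic fitnesses are sufficiently spread out. If $\sigma>1$ and the feedback is very strong, the community is permanent although almost no orbit converges (Theorem \ref{thm:random}).
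\item The hypothesis on static equilibria cannot be removed, but for large $n$ it can always be achieved by making the species more unequal (Theorem \ref{thm:unequal}).
\item Under strong feedback, permanence requires a positive average niche difference, and we give a partial converse (Theorem \ref{thm:niche}). In the natural general-sum family of RPS games, the model of \cite{Mai} lies exactly at the threshold (Corollary \ref{cor:rps}).
\end{enumerate}
The feedback adds no self-limitation: at every moment it changes the payoff matrix by an antisymmetric matrix. We know of no earlier proof that a whole random community beyond May's bound is kept permanent by such a mechanism.

\smallskip
\noindent
\textbf{Our techniques:} In place of a conserved log-barrier we use one that decreases on average near the boundary. This is the classical method of average Lyapunov functions \cite{HS,Schreiber,GH}; a general version for systems with feedback is in \cite{PS}. Following Jansen \cite{Jansen}, it suffices to check the derivative of the barrier at rest points. The difficulty is that there are exponentially many rest points, and beyond May's bound the usual relative entropy can have the wrong derivative at them.

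We divide them into two kinds. At the first kind, the environment boosts only absent species. The population is then at a static equilibrium, so it is concentrated and self-limitation acts strongly. At the second kind, the boosted species are present and equally frequent. Putting extra weight on the environment's barrier transfers the surplus from the first kind to the second. The main work is to show that this transfer suffices, with constants independent of $n$ (Lemma \ref{lem:key}).

\subsection{Model}
\subsubsection{The static game}
Let $A$ be a real $n\times n$ payoff matrix, $n\ge2$, and let $x\in\Delta_n$ be the vector of frequencies. The static dynamics is $x_i'=x_i((Ax)_i-x\cdot Ax)$. A \emph{static equilibrium} is a point $x$ such that $(Ax)_i$ is constant on the support of $x$. It need not be stable or resist invasion. It is a \emph{boundary} equilibrium if some $x_i$ is zero.

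\begin{definition}[\textbf{Regular game}]
Let $K,\Theta\ge1$. The game $A$ is $(K,\Theta)$-\emph{regular} if, for all $z\perp\one$,
\begin{equation}\label{eq:regular}
|Az|\le K|z|,\qquad z\cdot Az\le-\frac12|z|^2+\frac Kn|z|_1^2,\qquad \frac1n\sum_i(A\one)_i^4\le\Theta^4 .
\end{equation}
\end{definition}
The middle inequality has the form of a restricted eigenvalue condition from statistics \cite{LW}. It forces $z\cdot Az<0$ only when $z$ is concentrated, for instance on fewer than $n/(2K)$ species. Every matrix $-I+M$ with $|M_{ij}|\le L/n$ is $(1+L,1+L)$-regular, whatever the signs of its entries. Adding the RPS matrix of \cite{Mai} raises $K$ by at most $2$.

\subsubsection{Dynamic payoff matrix}
As in \cite{Mai}, environment $k$ favors species $k$ through the payoff matrix $A_k=A+\mu(e_k\one^\top-\one e_k^\top)$, where $\mu\ge0$ is the feedback strength. The population plays $\sum_kw_kA_k$, and the weights $w\in\Delta_n$ move towards rare species. Terms common to all species cancel, leaving
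\begin{equation}\label{eq:dyn}
x_i'=x_i(f_i-x\cdot f),\qquad w_i'=w_i(x\cdot w-x_i),\qquad\text{where } f=Ax+\mu w .
\end{equation}

\smallskip
\noindent
\textbf{Notation:} We write $\Delta_n$ for the probability simplex, $[n]=\{1,\dots,n\}$, $\one_B$ for the indicator vector of $B$, $\one=\one_{[n]}$ and $p=\one/n$. The Euclidean, $\ell_1$ and operator norms are $|\cdot|$, $|\cdot|_1$ and $\|\cdot\|$. The orthogonal projection onto $\one^\perp$ is $\Pi$. We put $h_\pm=\max(\pm h,0)$ and $\osc(A)=\max_{i,j,l}|A_{il}-A_{jl}|$. ``With high probability'' means with probability tending to $1$ as $n\to\infty$.

\section{Preliminaries}
\subsection{Dynamical Systems}
System \eqref{eq:dyn} defines a flow $\phi_t$ on $\Delta_n\times\Delta_n$ that preserves supports. An orbit is \emph{interior} if all $2n$ coordinates are positive.

\begin{definition}[\textbf{Permanence}]
The species are \emph{permanent} if there is $\eta>0$ such that $\liminf_{t\to\infty}\min_ix_i(t)\ge\eta$ on every interior orbit.
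\end{definition}

We use the Birkhoff and Poincar\'e recurrence theorems, the ergodic decomposition, and the fact that weak limits of occupation measures of longer and longer orbit segments are invariant. We also need two standard results on flows.

\begin{theorem}[\textbf{Liouville's formula}, see \cite{HS}]\label{thm:liouville}
Let $y'=F(y)$ be smooth with a complete flow $\phi_t$ on $\mathbb R^d$. If $V$ is smooth and $V'+\nabla\cdot F$ equals a constant $a$, then the measure $\nu=e^{V}dy$ satisfies $\nu(\phi_tY)=e^{at}\nu(Y)$ for measurable $Y$.
\end{theorem}

\begin{theorem}[\textbf{Center-stable manifold}, see \cite{Shub}]\label{thm:cs}
If the linearization of a smooth flow at a rest point has an eigenvalue with positive real part, the points converging to it form a Lebesgue null set.
\end{theorem}

\subsection{Replicator Dynamics and Permanence}
Write $\lambda_i=f_i-x\cdot f$ and $\kappa_i=x\cdot w-x_i$ for the growth rates in \eqref{eq:dyn}. For nonnegative vectors $\alpha,\beta$, consider the log-barrier and its derivative
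\begin{equation}\label{eq:barrier}
V=-\sum_i\alpha_i\log x_i-\sum_i\beta_i\log w_i\in[0,\infty],\qquad \Psi=-\alpha\cdot\lambda-\beta\cdot\kappa .
\end{equation}
Terms with zero weight are omitted. The function $\Psi$ is a polynomial, and $V'=\Psi$ wherever $V<\infty$. The next two lemmas are the usual argument for Jansen's criterion \cite{Jansen,Schreiber,GH}. We include proofs for our system.

\begin{lemma}\label{lem:mean}
The mean $(\bar x,\bar w)$ of an ergodic invariant probability measure $\nu$ is a rest point, and $\int\Psi\,d\nu=\Psi(\bar x,\bar w)$.
\end{lemma}
\begin{proof}
If $\bar x_i>0$, the invariant set $\{x_i>0\}$ has full measure. Birkhoff's theorem gives $t^{-1}\log x_i(t)\to\int\lambda_i\,d\nu$ almost surely, and by Poincar\'e recurrence the limit is zero. So $\bar f=A\bar x+\mu\bar w$ satisfies $\bar f_i=\int x\cdot f\,d\nu$ on the support of $\bar x$. Averaging with weights $\bar x_i$ gives $\bar x\cdot\bar f=\int x\cdot f\,d\nu$. In the same way, $\bar x_i=\int x\cdot w\,d\nu=\bar x\cdot\bar w$ on the support of $\bar w$. Hence $(\bar x,\bar w)$ is a rest point, and the integral of each $\lambda_i$ and $\kappa_i$ equals its value there.
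\end{proof}

\begin{lemma}\label{lem:jansen}
If $\Psi<0$ at every rest point where $V=\infty$, there is $C<\infty$ such that $\limsup_{t\to\infty}V\le C$ on every interior orbit.
\end{lemma}
\begin{proof}
The set $F=\{V=\infty\}$ is compact and invariant. By Lemma \ref{lem:mean} and the ergodic decomposition, $\int\Psi\,d\nu<0$ for every invariant probability measure on $F$. Hence there is $\tau>0$ with $\int_0^\tau\Psi\circ\phi_t\,dt<0$ on all of $F$. Otherwise, a limit of occupation measures of offending segments would be an invariant measure on $F$ with $\int\Psi\ge0$.

By compactness there are $\delta>0$ and $C_0$ such that this integral is below $-\delta$ on $\{V\ge C_0\}$. Thus on an interior orbit $V$ drops by $\delta$ in time $\tau$ whenever it starts above $C_0$. We can take $C=C_0+2\tau\max|\Psi|$.
\end{proof}

\subsection{Random Matrices}
Let $G_k$ be a $k\times k$ matrix with independent standard Gaussian entries. We use the bound \cite{DS}
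\begin{equation}\label{eq:gauss}
\Pr\big(\|G_k\|>2\sqrt k+t\big)\le e^{-t^2/2}\qquad(t\ge0).
\end{equation}
We also use the circular law \cite{BC}: the empirical eigenvalue distribution of $G_k/\sqrt k$ converges in probability to the uniform law on the unit disc.

\section{Our results}
We first state the three theorems on large communities. None of the constants in the main one depends on $n$, apart from the bound $\eta$ in the definition of permanence.

\begin{theorem}\label{thm:main}
Let $A$ be $(K,\Theta)$-regular, and suppose that every boundary static equilibrium has at most $n/(81K)$ species. If $\mu\ge1000(K^2+\Theta^2)$, the species are permanent under \eqref{eq:dyn}. Moreover, there is $(x^*,w^*)$ such that every interior orbit satisfies
\[
\lim_{\tau\to\infty}\frac1\tau\int_0^\tau(x,w)\,dt=(x^*,w^*),\qquad \min_ix_i^*\ge\frac{1-1/\mu}{n},\qquad \limsup_{\tau\to\infty}\frac1\tau\int_0^\tau|x|^2dt\le\frac{10K}n .
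\]
\end{theorem}

The last bound says that the effective number of species, $1/|x|^2$, is of order $n$ most of the time.

\begin{theorem}\label{thm:random}
Fix $\sigma,\varepsilon>0$. There is $\zeta_0$ such that for every $\zeta\ge\zeta_0$ there is $\mu_0$, independent of $n$, with the following property. Let
\[
A=-I+\frac{\sigma}{\sqrt n}\,G+\frac\zeta n\,g\one^\top ,
\]
where the matrix $G$ and the vector $g$ have independent standard Gaussian entries. With high probability:
\begin{enumerate}
\item[(a)] On every orbit of the static dynamics, fewer than $\varepsilon n$ species have $\liminf x_i>0$.
\item[(b)] For every $\mu\ge\mu_0$, all $n$ species are permanent under \eqref{eq:dyn}.
\item[(c)] If $\sigma>1$, then for all sufficiently large $\mu$, depending on $A$, the unique interior rest point is unstable and almost no interior orbit converges.
\end{enumerate}
\end{theorem}

This is the usual scaling for random communities. In terms of the abundances $N_i=nx_i$, we have $n(Ax)_i=\zeta g_i-N_i+\sigma n^{-1/2}\sum_jG_{ij}N_j$. Thus $\zeta$ measures the intrinsic fitness differences.

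\begin{theorem}\label{thm:unequal}
\begin{enumerate}
\item[(a)] For every even $n$ there is a $(2,1)$-regular game whose species are not permanent for any $\mu\ge0$.
\item[(b)] Let $g_i=4i/n-2$. For all $K,\Theta$ there are $\zeta,\mu_0,n_0$ such that, if $n\ge n_0$, $\mu\ge\mu_0$ and $A$ is any $(K,\Theta)$-regular game, the species of $A+\frac\zeta n g\one^\top$ are permanent.
\end{enumerate}
\end{theorem}

Adding $\frac\zeta ng\one^\top$ has the same effect on the dynamics as adding the antisymmetric matrix $\frac\zeta n(g\one^\top-\one g^\top)$. So (b) also gives a single family of zero-sum environments that keeps every $(K,\Theta)$-regular community of size $n\ge n_0$ permanent.

\subsection{The main theorem}
Throughout this subsection we assume the hypotheses of Theorem \ref{thm:main}. H\"older's inequality, with $|z|_{4/3}^2\le|z|_1|z|$, gives
\begin{equation}\label{eq:holder}
\frac1n\sum_ia_i^4\le\Theta^4\quad\Longrightarrow\quad |a|\le\Theta\sqrt n\quad\text{and}\quad a\cdot z\le\Theta\big(|z|_1\sqrt n\,|z|\big)^{1/2}\ \text{ for all }z .
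\end{equation}
By Kakutani's theorem there is $(x^*,w^*)$ such that $x^*$ maximizes $y\cdot f^*$ and $w^*$ minimizes $y\cdot x^*$ over $y\in\Delta_n$, where $f^*=Ax^*+\mu w^*$. Put
\[
m^*=x^*\cdot w^*=\min_ix_i^*,\qquad U=\{i:w_i^*\ge1/(2n)\}.
\]
Note that $x_i^*=m^*$ on $U$. Some coordinates of $w^*$ may vanish.

\begin{lemma}\label{lem:nash}
We have $nm^*\ge1-1/\mu$ and $n|x^*|^2\le2$. The vector $f^*$ is constant, and $|U^c|\le8\cdot10^{-6}\,n/K$.
\end{lemma}
\begin{proof}
Let $z=x^*-p$, $s=|z|_1$, $r=\sqrt n|z|$ and $d=1-nm^*$. Then $s=2\sum_i(z_i)_-\le2d\le2$. By the choice of $x^*$,
\[
0\le nz\cdot f^*=z\cdot A\one+nz\cdot Az-\mu d .
\]
Using \eqref{eq:regular}, \eqref{eq:holder} and $\mu\ge16K$, we get
\[
\mu d+\frac{r^2}2\le\Theta\sqrt{sr}+Ks^2\le\Big(\frac{\mu s}8+\frac{2\Theta^2r}\mu\Big)+\frac{\mu s}8\le\frac{\mu d}2+\frac r2 .
\]
Thus $\mu d+r^2\le r$, so $r\le1$ and $\mu d\le1$. This proves the first two claims, since $n|x^*|^2=1+r^2$.

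As $x^*$ has full support, $f^*$ is constant. Hence $\mu(w^*-p)=-\Pi Ax^*$, and this vector has norm at most $|Ap|+|Az|\le(\Theta+K)/\sqrt n$. Each $i\notin U$ contributes at least $1/(4n^2)$ to $|w^*-p|^2$. Therefore $|U^c|\le4(K+\Theta)^2n/\mu^2\le8\cdot10^{-6}\,n/K$.
\end{proof}

We now choose the barrier \eqref{eq:barrier} with weights
\[
\alpha=x^*,\qquad\beta=\mu w^*+\frac{8K}{|U|}\one_U .
\]
Write $\xi=x-x^*$ and $m=x\cdot w$. Let $x_U$ be the mean of the $x_i$ over $U$, and put $h=m-x_U$. Since $f^*$ is constant, $\xi\cdot f=\xi\cdot A\xi+\mu\,\xi\cdot(w-w^*)$. It follows that
\begin{align}
\Psi&=\xi\cdot f+\mu(w^*-w)\cdot x-8Kh\notag\\
&=\xi\cdot A\xi-\mu(w\cdot x^*-m^*)-8Kh\ \le\ -\frac12|\xi|^2+\frac Kn|\xi|_1^2-8Kh .\label{eq:psi}
\end{align}

\begin{lemma}\label{lem:key}
We have $\Psi<0$ at every rest point other than $(x^*,w^*)$.
\end{lemma}
\begin{proof}
Let $(x,w)$ be a rest point, and let $S$ and $T$ be the supports of $x$ and $w$. Then $x_i=m$ on $T$, and for some constant $c$,
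\begin{equation}\label{eq:rest}
(A\xi)_i+\mu(w_i-w_i^*)=c\qquad(i\in S).
\end{equation}
If $\xi=0$, then $S=[n]$ and \eqref{eq:rest} gives $w=w^*$. So assume that $\ell=\sqrt n|\xi|$ is positive.

We always have $|\xi|_1\le2$ and $-h\le x_U\le1/|U|\le2/n$. By \eqref{eq:psi}, $n\Psi\le-\ell^2/2+20K$, which is negative if $\ell>7\sqrt K$. From now on assume $\ell\le7\sqrt K$.

\smallskip
\emph{Step 1: the boosted species are present.} If $m=0$, then $S\cap T=\emptyset$ and $x$ is a boundary static equilibrium. In that case $n|x|^2\ge n/|S|\ge81K$, so $\ell\ge9\sqrt K-\sqrt2>7\sqrt K$. Hence $m>0$ and $T\subseteq S$.

\smallskip
\emph{Step 2: few species are present without a boost.} Let $k=|T|$ and $J=(S\setminus T)\cap U$. Summing \eqref{eq:rest} over $T$ gives
\[
kc=\one_T\cdot A\xi+\mu\sum_{i\notin T}w_i^*\ge-K\ell+\mu\,\frac{|U|-k}{2n}.
\]
For $j\in J$ we have $w_j=0$ and $w^*_j\ge1/(2n)$. Since $|U|\ge n/2$ and $K\ell\le\mu/8$,
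\[
(A\xi)_j=c+\mu w_j^*\ge\frac1k\Big(\frac{\mu|U|}{2n}-K\ell\Big)\ge\frac\mu{8n}.
\]
Comparing this with $|A\xi|\le K|\xi|$ yields
\begin{equation}\label{eq:J}
\sqrt{|J|}\le\frac{8Kn}\mu|\xi| .
\end{equation}
In particular $|J|\le3136K^3n/\mu^2\le3136\cdot10^{-6}\,n/K$. With Lemma \ref{lem:nash}, the set $E=U^c\cup J$ therefore satisfies $|E|\le\theta n$, where $\theta=1/(256K)$.

\smallskip
\emph{Step 3: a bound on $|\xi|_1$.} If $i\notin E$, then either $x_i=0$ and $\xi_i<0$, or $i\in T\cap U$ and $\xi_i=h+(x_U-m^*)$. Also
\[
|U|\,|x_U-m^*|=|\one_U\cdot\xi|=|\one_{U^c}\cdot\xi|\le\sqrt{\theta n}\,|\xi| .
\]
Applying Cauchy--Schwarz on $E$ as well, we obtain
\[
\tfrac12|\xi|_1=\sum_i(\xi_i)_+\le kh_++2\sqrt{\theta n}\,|\xi| .
\]
Since $kh_+\le km\le1$, we have $(kh_+)^2\le nh_+$. Hence
\begin{equation}\label{eq:l1}
\frac Kn|\xi|_1^2\le8Kh_++32K\theta|\xi|^2=8Kh_++\frac18|\xi|^2 .
\end{equation}

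\smallskip
\emph{Step 4: a bound on $h_-$.} On $U\setminus J$ we have $x_i\le m$. Moreover $\sum_{U}(x_i-x_U)^2\le\sum_U(x_i-m^*)^2\le|\xi|^2$. Thus
\[
0=\sum_{i\in U}(x_i-x_U)\le(n-|E|)\,h+\sqrt{|J|}\,|\xi| .
\]
By \eqref{eq:J} and $n-|E|\ge n/2$, this gives $h_-\le16K|\xi|^2/\mu$.

Substituting this bound and \eqref{eq:l1} into \eqref{eq:psi}, we conclude that
\[
\Psi\le-\frac38|\xi|^2+8Kh_-\le\Big(-\frac38+\frac{128K^2}\mu\Big)|\xi|^2<0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The barrier is finite at $(x^*,w^*)$. So Lemmas \ref{lem:key} and \ref{lem:jansen} give $\limsup V\le C$ on interior orbits. Since $V\ge-m^*\log x_i$, we get $\liminf x_i\ge e^{-C/m^*}$ for every $i$. This is permanence, and the lower bound on $x^*$ is in Lemma \ref{lem:nash}.

Any limit of the occupation measures of an interior orbit is invariant and is carried by $\{V\le C\}$. Almost all of its ergodic components therefore have $\int\Psi=0$. By Lemmas \ref{lem:mean} and \ref{lem:key} they have mean $(x^*,w^*)$. Hence the time averages converge to this point.

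Finally, let $V_0\ge0$ be the barrier with weights $x^*$ and $\mu w^*$. The computation \eqref{eq:psi} gives $V_0'\le-|\xi|^2/2+4K/n$. So the time average of $|\xi|^2$ has upper limit at most $8K/n$. The last claim follows because $n|x^*|^2\le2$ and the time average of $\xi$ tends to zero.
\end{proof}

\subsection{Unequal species and random communities}
Call $g\in\mathbb R^n$ \emph{$\varepsilon$-spread} if $\frac1n\sum_ig_i^4\le16$ and no interval of length $\varepsilon$ contains more than $\varepsilon n/2$ of its coordinates.

\begin{lemma}\label{lem:spread}
Let $A$ be $(K,\Theta)$-regular, let $g$ be $\varepsilon$-spread and let $\zeta>0$. Then $A+\frac\zeta ng\one^\top$ is $(K,\Theta+2\zeta)$-regular. If $\zeta\ge\zeta_0(K,\Theta,\varepsilon)$, each of its static equilibria has fewer than $\varepsilon n$ species.
\end{lemma}
\begin{proof}
The added matrix vanishes on $\one^\perp$ and has row sums $\zeta g_i$, which gives the first claim. Below, $C_1,C_2,C_3$ depend only on $K,\Theta,\varepsilon$.

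Let $x$ be a static equilibrium whose support $S$ has at least $\varepsilon n$ elements. Then $\zeta g_i+n(Ax)_i=c$ on $S$ for some $c$. Put $\ell=\sqrt n|x|\ge1$ and $z=x-p$, so that $n|z|^2=\ell^2-1$. We have
\[
\Big(\frac1n\sum_{i\in S}(\zeta g_i-c)^2\Big)^{1/2}\le\sqrt n\,|Ax|\le(K+\Theta)\ell .
\]
At least $\varepsilon n/2$ indices in $S$ satisfy $|\zeta g_i-c|\ge\zeta\varepsilon/2$, so $\zeta\le C_1\ell$. The triangle inequality gives $\sqrt\varepsilon\,|c|\le(K+\Theta)\ell+2\zeta$, so $|c|\le C_2\ell$.

Now average the equilibrium equations with weights $x_i$. By \eqref{eq:regular} and \eqref{eq:holder},
\[
c=\zeta g\cdot x+x\cdot A\one+\one\cdot Az+nz\cdot Az\le2\zeta\sqrt\ell+(K+\Theta)\ell-\frac{\ell^2-1}2+4K .
\]
Hence $\ell^2\le C_3\ell^{3/2}$ and $\zeta\le C_1C_3^2$. Take $\zeta_0$ larger than this number.
\end{proof}

\begin{lemma}\label{lem:gauss}
For every $\sigma>0$ there is $K$ such that $-I+\sigma G/\sqrt n$ is $(K,1+2\sigma)$-regular with high probability.
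\end{lemma}
\begin{proof}
Let $M=\sigma G/\sqrt n$. Its row sums are independent $N(0,\sigma^2)$ variables, so the last condition in \eqref{eq:regular} follows from the law of large numbers. By \eqref{eq:gauss}, $\|M\|\le3\sigma$ with high probability.

Choose $\delta\in(0,1/2)$ with $2\sqrt\delta<1/(8\sigma)$ and $\delta\log(e/\delta)<1/(128\sigma^2)$, and let $k=\lceil\delta n\rceil$. Apply \eqref{eq:gauss} with $t=\sqrt n/(8\sigma)$ and take a union bound over at most $(en/k)^k$ sets. With high probability every principal $k\times k$ submatrix of $M$ has norm at most $1/4$.

Given $z$, write $z=y+v$, where $y$ keeps the $k$ coordinates of largest modulus. Then $|v|^2\le|z|_1^2/k$, and
\[
z\cdot Mz=y\cdot My+y\cdot Mv+v\cdot Mz\le\frac14|z|^2+6\sigma|z||v|\le\frac12|z|^2+\frac{36\sigma^2}{\delta n}|z|_1^2 .
\]
So we can take $K=\max(1+3\sigma,36\sigma^2/\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
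Take $K$ from Lemma \ref{lem:gauss}. We may assume $\varepsilon\le1/(81K)$. An interval of length $\varepsilon$ has Gaussian measure at most $\varepsilon/\sqrt{2\pi}<\varepsilon/2$. By the Glivenko--Cantelli theorem and the law of large numbers, $g$ is $\varepsilon$-spread with high probability. By Lemma \ref{lem:spread}, for $\zeta\ge\zeta_0$ the game $A$ is then $(K,1+2\sigma+2\zeta)$-regular, and all its static equilibria have fewer than $\varepsilon n$ species. Theorem \ref{thm:main} gives (b).

For (a), take $\mu=0$. The $\omega$-limit set of any orbit carries an ergodic measure. By Lemma \ref{lem:mean}, its mean $\bar x$ is a static equilibrium. The support of $\bar x$ contains every species with $\liminf x_i>0$.

For (c), fix $A$ and let $\mu\to\infty$. An interior rest point must be $(p,q)$ with $q=p-\Pi Ap/\mu$, and this point is interior for large $\mu$. The linearization on $\one^\perp\times\one^\perp$ is
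\[
n\xi'=B\xi+\mu\omega,\qquad n\omega'=-n(\operatorname{diag}(q)-qq^\top)\xi=-(I+O(1/\mu))\xi ,
\]
where $B$ is the restriction of $\Pi A$ to $\one^\perp$. Its eigenvalues are the numbers $\lambda/n$ with $\det(\lambda^2I-\lambda B+\mu I+R_\mu)=0$, where the matrix $R_\mu$ is bounded and independent of $\lambda$. Substitute $\lambda=\mathrm i\sqrt\mu+s$ and divide the matrix by $\mathrm i\sqrt\mu$. The determinant then converges to $\det(2sI-B)$, locally uniformly in $s$. By Hurwitz's theorem, an eigenvalue of $B$ with positive real part yields one of the linearization for all large $\mu$.

In an orthonormal basis, $B=-I+\sigma G_{n-1}/\sqrt n$. For $\sigma>1$ the circular law provides such an eigenvalue with high probability. Finally, all interior orbits have the same time average, including the constant orbit $(p,q)$. So a convergent interior orbit must converge to $(p,q)$, and Theorem \ref{thm:cs} applies.
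\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unequal}]
For (b), let $\varepsilon=1/(81K)$. The given $g$ is $\varepsilon$-spread once $n\ge4/\varepsilon$, so Lemma \ref{lem:spread} and Theorem \ref{thm:main} apply.

For (a), take $s\in\{\pm1\}^n$ with $s\perp\one$, and let $A=-I+\frac2nss^\top$. This game is $(2,1)$-regular. The states $x=(\one+ys)/n$, $w=(\one+vs)/n$ with $|y|,|v|<1$ form an invariant set, on which
\[
ny'=(1-y^2)(y+\mu v),\qquad nv'=-(1-v^2)y .
\]
If $\mu<1$, then $y(0)>\mu$ implies $y\to1$, so half of the species die out.

Let $\mu\ge1$, and suppose that a nonconstant orbit eventually satisfies $|y|\le1-\delta$ with $\delta>0$. The function $H=-\log(1-y^2)-\mu\log(1-v^2)$ has $nH'=2y^2$. If $H$ stayed bounded, LaSalle's principle would give convergence to the origin. This is impossible, as $H$ is positive and nondecreasing on the orbit and vanishes at the origin. Hence $|v|\to1$, and by symmetry we may assume $v\to1$. Then $y+\mu v\ge\delta/2$ eventually, which forces $y\to1$, a contradiction.
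\end{proof}

\subsection{Strong feedback and general-sum RPS}
We now drop regularity and allow $\mu$ to depend on the game. The \emph{niche difference} of two species is $c_{ij}=A_{ij}+A_{ji}-A_{ii}-A_{jj}$. It vanishes in zero-sum games and is unaffected by intrinsic fitnesses. For nonempty $B\subseteq[n]$ and $x\in\Delta_n$, put
\[
\rho(B)=\frac1{|B|}\sum_{\substack{i,j\in B\\ i<j}}c_{ij},\qquad Q(x)=\sum_{i<j}c_{ij}x_ix_j=x\cdot Ax-\sum_iA_{ii}x_i .
\]

\begin{theorem}\label{thm:niche}
Let $A$ be any game and let $\mu>2n\osc(A)$.
\begin{enumerate}
\item[(a)] If $\rho([n])\le0$, the species are not permanent. If $\rho([n])<0$, then $\liminf\min_ix_i=0$ for almost every initial state.
\item[(b)] If $\rho(B)<\rho([n])$ for all nonempty $B\ne[n]$, and $Q\le0$ at every boundary static equilibrium, then the species are permanent.
\end{enumerate}
\end{theorem}

Part (a) adapts the classical volume argument for the trace condition in permanent systems \cite[Chapter 13]{HS}.

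\begin{proof}
Write $\rho=\rho([n])=nQ(p)$. Let $b_j=(A^\top p)_j-A_{jj}$, so that $|b_j|\le\osc(A)$ and $p\cdot b=Q(p)$. For $\gamma\ge0$ take the barrier with weights $\alpha=p$ and $\beta_j=(\mu+\gamma)/n+b_j-Q(p)>0$. Since $(x-p)\cdot Ax=Q(x)-b\cdot x$ and $\one\cdot\beta=\mu+\gamma$,
\begin{equation}\label{eq:psi2}
\Psi=Q(x)-\frac\rho n-\gamma\Big(x\cdot w-\frac1n\Big).
\end{equation}

(b) Let $\gamma$ be the maximum of $\rho(B)$ over nonempty $B\neq[n]$. Then $0\le\gamma<\rho$. Consider a boundary rest point with supports $S,T$. If $x\cdot w=0$, then $x$ is a boundary static equilibrium and $\Psi\le(\gamma-\rho)/n<0$.

Otherwise $T\subseteq S$. An index $i\in S\setminus T$ would give $\mu w_j=(Ax)_i-(Ax)_j\le\osc(A)$ for all $j\in T$, contrary to the size of $\mu$. So $S=T\ne[n]$ and $x=\one_S/|S|$. Therefore $\Psi=(\rho(S)-\gamma)/|S|+(\gamma-\rho)/n<0$, and Lemma \ref{lem:jansen} applies.

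(a) Take $\gamma=0$. As in \cite{Mai}, use the coordinates $y_i=\log(x_i/x_n)$ and $\log(w_i/w_n)$, $i<n$. The velocities of the latter do not depend on $w$, and $\partial x_l/\partial y_i=x_l(\delta_{li}-x_i)$. So the divergence is
\[
\sum_ix_i\big[A_{ii}-A_{ni}-(Ax)_i+(Ax)_n\big]=-Q(x).
\]
By \eqref{eq:psi2} and Theorem \ref{thm:liouville}, the measure $\nu$ with density $e^V$ satisfies $\nu(\phi_{-t}Y)=e^{\rho t/n}\nu(Y)$. It has infinite total mass, since $V\ge0$. Let $Y$ be a compact subset of the interior. The points that eventually stay in $Y$ form the increasing union of the sets $\bigcap_{t\ge t_0}\phi_{-t}Y$. This union has finite measure if $\rho=0$ and measure zero if $\rho<0$.

It remains to show that an interior orbit with $\min_ix_i\ge\eta$ at all large times eventually stays in a compact set depending only on $\eta$, $A$ and $\mu$. At those times, $H_j=\frac1n\sum_i\log x_i-\log x_j$ satisfies
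\[
|H_j|\le\log(1/\eta),\qquad H_j'=p\cdot f-f_j\ge\mu\Big(\frac1{2n}-w_j\Big).
\]
So $w_j$ exceeds $1/(4n)$ somewhere in each late interval of length $L=1+8n\log(1/\eta)/\mu$. As $|(\log w_j)'|\le1$, we eventually have $w_j\ge e^{-L}/(4n)$.
\end{proof}

\begin{corollary}\label{cor:rps}
Let $n\ge3$ and let $A$ be the RPS game with $A_{i+1,i}=a_i>0$, $A_{i,i+1}=-b_i<0$ (indices modulo $n$) and all other entries zero. Suppose $a_i-b_i=c$ for all $i$, and $\mu>2n\osc(A)$. Then the species are permanent if and only if $c>0$.
\end{corollary}
\begin{proof}
Here $\rho([n])=c$. If $c>0$ and $B\ne[n]$, then $\rho(B)\le c(|B|-1)/|B|<c$. Suppose the support of a boundary static equilibrium contained two neighbors, and take a maximal arc of the support through them. Its first species would have negative payoff and its last species positive payoff, which is impossible. So $Q=0$ at all such equilibria, and Theorem \ref{thm:niche} applies.
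\end{proof}

The case $c=0$ is the recurrent one of \cite{Mai,Skoulakis}. At the opposite extreme from RPS, call $A$ a \emph{strict hierarchy} if $A_{il}>A_{jl}$ for all $i<j$ and all $l$. Without feedback only the first species survives.

\begin{corollary}
A strict hierarchy has permanent species for all $\mu>2n\osc(A)$ in each of the following cases.
\begin{enumerate}
\item[(a)] All $c_{ij}$ with $i\ne j$ lie in $[c,2c]$ for some $c>0$.
\item[(b)] $A=r\one^\top-I+\sigma G^0/\sqrt n$, where $G^0$ is standard Gaussian off the diagonal and zero on it, and $0<\sigma\le n/(3\sqrt{\log n})$. Here the claim holds with high probability, simultaneously for all $r$ that make $A$ a strict hierarchy.
\end{enumerate}
\end{corollary}
\begin{proof}
The static equilibria are the vertices, where $Q=0$. Let $|B|=k=n-j$ with $0<j<n$. In case (a),
\[
\rho([n])-\rho(B)\ge\frac cn\left[\binom n2-\binom k2\right]-2c\binom k2\Big(\frac1k-\frac1n\Big)=\frac{cj(j+1)}{2n}>0 .
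\]
In case (b), $\rho([n])-\rho(B)$ is Gaussian with mean $j$. The matrix $\frac1n\one\one^\top-\frac1k\one_B\one_B^\top$ has squared Frobenius norm $2j/n$, so the variance is at most $2j\sigma^2/n^2$. The difference is thus nonpositive with probability at most $\exp(-jn^2/(4\sigma^2))\le n^{-9j/4}$. There are at most $n^j$ sets of this size, and $\sum_{j\ge1}n^{-5j/4}\to0$.
\end{proof}

\section{Discussion}
The coexistence obtained here is robust. Lemma \ref{lem:jansen} rests on a strict inequality over a fixed time interval on a compact set. Permanence therefore survives sufficiently small changes of $A$, and it survives giving each environment its own strength $\mu_k$ sufficiently close to $\mu$.

Fitness differences are usually regarded as an obstacle to coexistence. Under this feedback they can help. The environment compensates for them on average, and they prevent large groups of species from resting together without a boost. Such groups are what escapes self-limitation in the example of Theorem \ref{thm:unequal}(a).

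Several questions remain open. Our bounds on the feedback strength and on time averages in Theorem \ref{thm:main} are uniform in $n$, but we have no estimate of the lower bound $\eta$. We do not know whether Gaussian communities with large $\sigma$ really need large $\zeta$, or whether the instability in Theorem \ref{thm:random}(c) already occurs at bounded $\mu$. It would also be interesting to close the gap between the two parts of Theorem \ref{thm:niche}.

\end{document}
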